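\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[british]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{drift}{Drift Condition}
\newtheorem{minorisation}{Minorisation Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}

\title{Minimax Estimation of the MCMC Asymptotic Covariance\\ under Polynomial Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Standard errors and termination rules for Markov chain Monte Carlo rely on an estimate of the asymptotic covariance matrix. We determine, up to constants, how accurately this matrix can be estimated from a stationary trajectory of length $T$ when the chain satisfies a polynomial drift condition with exponent $\eta$ and a multi-step minorisation condition. For one feature with $p$ moments the minimax rate is $T^{-\gamma}$, where $\gamma=\min\{\eta/(1+\eta),\,2\eta(1-1/p)-1\}$ is assumed positive. It is attained by a new estimator that clips batch sums at several scales. For bounded features and $\eta>2/3$, every quadratic form in the output with non-random coefficients is slower by a power of $T$. This includes batch means and spectral variance estimators with deterministic tuning. For $d$ features with component-wise moment bounds, the minimax rate is $dT^{-\gamma}$ in Frobenius norm and $(\log(2d)/T)^\gamma$ entry-wise. With a bounded $p$th moment in every direction, $p<\infty$, it is $(d/T)^\gamma$ in spectral norm, although our estimator for that norm is not computationally efficient. In fixed dimension we also obtain an almost sure rate for the termination time of the fixed-volume rule.
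\end{abstract}

\section{Introduction}

Let $X=(X_t)$ be a Markov chain on $E\subseteq\R^N$ with stationary distribution $\pi$, and let $f:E\to\R^d$ collect the features of interest. Markov chain Monte Carlo (MCMC) estimates $\pi(f)$ by an average over $T$ steps. The error is approximately Gaussian with covariance $\Sigma_f/T$, where
\[
\Sigma_f=\sum_{k\in\mathbb Z}\Cov_\pi\big(f(X_0),f(X_k)\big).
\]
Standard errors, confidence ellipsoids, the effective sample size and the fixed-volume termination rule are all computed from an estimate of $\Sigma_f$ \cite{GW,VFJ19}.

Pengel, Yang and Zhou \cite{PYZ} asked how long a chain must run before these tools are reliable, given drift and minorisation conditions. They derive dimension-dependent Gaussian approximations and apply them to the batch means estimator. The resulting error bound decays more slowly than $T^{-1/4}$. Under one-step minorisation, the run length they require is a power of $d$ larger than six. They leave open whether the rate can be improved, and whether methods from high-dimensional covariance estimation can shorten the run. We answer both questions for polynomial drift by finding the minimax rate.

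Suppose that the drift inequality has the form $P^mV\le V-cV^\eta+b\one_C$, and that the features have $p\in(2,\infty]$ moments. Put
\begin{equation}\label{exponents}
q=\frac{\eta}{1-\eta},\qquad \kappa=q\Big(1-\frac2p\Big)-1,\qquad
\gamma=\frac{q}{2q+1}\wedge\frac{\kappa}{q+1}.
\end{equation}
The mixing coefficients are then $O(k^{-q})$ and the autocovariances are $O(k^{-1-\kappa})$. We assume throughout that $\kappa>0$, which is the classical sufficient condition for the central limit theorem.

The usual analysis of a lag window of width $\ell$ balances a bias $\ell^{-\kappa}$ against a standard deviation $(\ell/T)^{1/2}$, and arrives at $T^{-\kappa/(2\kappa+1)}$. We show that this balance does not give the optimal rate. Table \ref{tab:exp} summarises Theorem \ref{thm:three}. Its first row covers batch means, overlapping batch means and spectral variance estimators, including their flat-top and lugsail versions, with any deterministic tuning. The first row is strictly smaller than the second exactly when $q(1-4/p)>2$. For example, with bounded $f$ and $\eta=3/4$ the three exponents are $2/5$, $3/7$ and $1/2$.

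\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{estimators} & \textbf{general $p$} & \textbf{bounded $f$} & \textbf{transition, bounded $f$}\\ \hline
quadratic forms & $\frac{\kappa}{2\kappa+1}\wedge\frac{\kappa}{q+1}$ & $\frac{2\eta-1}{3\eta-1}\wedge(2\eta-1)$ & $\eta=2/3$\\ \hline
all functions of the trajectory & $\frac{q}{2q+1}\wedge\frac{\kappa}{q+1}$ & $\frac{\eta}{1+\eta}\wedge(2\eta-1)$ & $\eta=1/\sqrt2$\\ \hline
visits to $C$ also observed & $\frac12\wedge\frac{\kappa}{q+1}$ & $\frac12\wedge(2\eta-1)$ & $\eta=3/4$\\ \hline
\end{tabular}
\caption{Supremum of the attainable exponents of $1/T$, for $d=m=1$}
\label{tab:exp}
\end{table}

The gain has the following source. Take two batch sums of length $L$ that are $L$ steps apart. Their covariance, divided by $L$, can be as large as $L^{-\kappa}$. However, values of the ordinary size $\sqrt L$ contribute only $O(L^{-q})$. The remainder comes from unusually large batch sums. These are visible in the output, and because they are rare, their contribution can be estimated with little noise. Our estimator therefore uses a short window for the whole series and longer windows for the large batch sums alone.

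In high dimensions the same exponent governs three natural losses (Theorem \ref{thm:minimax}). Fix $m$. With component-wise moments and the Frobenius norm, as in \cite{PYZ}, uniformly consistent estimation is possible exactly when $T/d^{1/\gamma}\to\infty$. With a bounded $p$th moment in every direction, $p<\infty$, and the spectral norm, the condition is $T/d\to\infty$, whatever the admissible value of $\eta$. In the latter setting batch means needs a run length of larger order than $d^{p/(\eta(p-2))}$ (Proposition \ref{prop:bm}). The upper bounds in Theorem \ref{thm:minimax} hold for all stationary sequences with the same polynomial $\beta$-mixing rate, and the lower bounds already hold for reversible Markov chains.

Consistency and mean squared error of quadratic estimators have been studied extensively; see \cite{FJ,VFJ18,VFJ19,VF} for MCMC and \cite{Andrews,PR} for time series. Minimax theory for spectral densities \cite{Samarov,CRZ} concerns Gaussian processes and smoothness classes, where tapered quadratic estimators are rate optimal. We are not aware of an earlier minimax rate for the asymptotic variance over a polynomial drift or mixing class. Recent work sharpens the Markov chain central limit theorem \cite{ZX} or avoids variance estimation in sequential stopping \cite{BGY}.

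Several ingredients are borrowed. The first term of our estimator is a flat-top window \cite{PR}. That thresholding can beat all quadratic rules was shown by Cai and Low \cite{CL} for quadratic functionals in the Gaussian sequence model. Robust averages of differenced batch sums, at one scale, appear in \cite{CWW}. The passage to $d$ dimensions is the median-of-means method \cite{LM,MZ}, adaptation uses Lepski's method \cite{Lepski}, and the main probabilistic tools are two inequalities of Rio \cite{Rio}.

Section \ref{sec:prelim} states the assumptions. Section \ref{sec:var} introduces the estimator and treats scalar features. Section \ref{sec:high} treats high dimensions and termination. The proofs are in Section \ref{sec:proofs}.

\medskip\noindent
\textbf{Notation:} The Frobenius norm, spectral norm and largest absolute entry of a matrix are written $|\cdot|$, $|\cdot|_*$ and $|\cdot|_{\max}$. For scalar $g$ we write $\sigma_g^2$ in place of $\Sigma_g$. Clipping at level $t$ is $[x]_t=(-t)\vee(x\wedge t)$. Unless stated otherwise, the positive constants $A,A_i,a_i$ and those implied by $\lesssim$ depend only on $p$ and on the drift and minorisation constants, or on $(p,q,B)$ when \eqref{mixing} is the hypothesis. They never depend on $T$, $N$, $d$ or $m$.

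\section{Preliminaries}\label{sec:prelim}

Let $P$ be the transition kernel and $m\ge1$ an integer. The chain is started from $\pi$.

\begin{drift}\label{drift}
There are $V:E\to[1,\infty)$, a set $C$, and constants $\eta\in(0,1)$ and $c,b,\upsilon\in(0,\infty)$ such that $\sup_CV\le\upsilon$ and
$P^mV\le V-cV^\eta+b\one_C$.
\end{drift}

\begin{minorisation}\label{minor}
There are $\alpha>0$ and a probability measure $\nu$ with $\nu(C)=1$ such that $P^m(x,\cdot)\ge\alpha\nu$ for all $x\in C$.
\end{minorisation}

This is the polynomial drift of \cite{JR}, in the multi-step form used in \cite{PYZ}. We fix $(\eta,c,b,\upsilon,\alpha)$, so the dimension of the state space enters only through the time scale $m$. We take $c,\alpha\le1/4$, $b\ge3$ and $\upsilon\ge1$. Any chain satisfying the two conditions also satisfies them with constants in this range.

\begin{assumption}\label{ass:moment}
With $\kappa>0$ in \eqref{exponents}, one of the following holds.
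\begin{enumerate}
\item $p\in(2,\infty]$ and $\|f_i\|_{L^p(\pi)}\le1$ for $i=1,\dots,d$.
\item $p\in(2,\infty)$ and $\|\langle u,f\rangle\|_{L^p(\pi)}\le1$ for all unit vectors $u\in\R^d$.
\end{enumerate}
\end{assumption}

By \emph{the class} we mean all pairs $(P,f)$ that satisfy Drift Condition \ref{drift}, Minorisation Condition \ref{minor} and the indicated part of Assumption \ref{ass:moment}. An \emph{estimator} is a measurable function of $X_1,\dots,X_T$. It may depend on $f$ and on the constants of the class. Like batch means, it is not given $P$, $\pi$, $V$ or $C$.

For a stationary sequence, $\beta(k)$ denotes the absolute regularity coefficient between the past up to time $0$ and the future from time $k$. For a Markov chain it equals $\int\|P^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)$.

\begin{lemma}\label{lem:mixing}
Under Drift Condition \ref{drift} and Minorisation Condition \ref{minor} we have $\|P^{km}(x,\cdot)-\pi\|_{\rm TV}\lesssim V(x)^\eta k^{-q}$, and there is $B=B(\eta,c,b,\upsilon,\alpha)$ such that
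\begin{equation}\label{mixing}
\beta(km)\le Bk^{-q},\qquad k\ge1.
\end{equation}
\end{lemma}

\section{Estimation of the Asymptotic Variance}\label{sec:var}

\subsection{The multiscale estimator}

Consider first a real series $Y_1,\dots,Y_n$ and an integer batch size $1\le\ell\le n/64$. For $L\in\{\ell,2\ell,4\ell,\dots\}$ let
\[
S_{L,i}=\sum_{t=(i-1)L+1}^{iL}Y_t,\qquad k_L=\lfloor n/L\rfloor-3,\qquad
\hat c_{L,j}(t)=\frac1{Lk_L}\sum_{i=1}^{k_L}[S_{L,i}]_t\,[S_{L,i+j}]_t .
\]
We use two clipping levels,
\[
M=(\ell n)^{1/4},\qquad t_L=(L^{3/2}/\ell)\wedge M .
\]
With $\Delta_{L,j}=\hat c_{L,j}(M)-\hat c_{L,j}(t_L)$, define
\begin{equation}\label{estimator}
\hat v_\ell(Y)=\hat c_{\ell,0}(M)+2\hat c_{\ell,1}(M)+\sum_{L:\;t_L<M}\big(2\Delta_{L,2}+\Delta_{L,3}\big).
\end{equation}
Every scale that occurs satisfies $L\le M^2\le n/8$, so $k_L\ge n/(2L)$. A pair of batches contributes to $\Delta_{L,j}$ only if one of the two sums exceeds $t_L$ in absolute value. Computing \eqref{estimator} takes $O(n)$ operations.

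We apply \eqref{estimator} to differences of distant parts of the run. This removes both the unknown mean and the skewness. Given an integer $K\ge1$, let $n=\lfloor T/(4mK)\rfloor$. For $j=1,\dots,2K$, the $j$th \emph{stretch} consists of the times in $((2j-1)nm,\,2jnm]$. For $g:E\to\R$, let $\bar g_{j,t}$ be the mean of $g(X_i)$ over the $t$th group of $m$ consecutive times in that stretch. Put
\begin{equation}\label{median}
Y^{(k)}_t=\tfrac12(\bar g_{2k-1,t}-\bar g_{2k,t}),\qquad
\hat\sigma^2(g)=2m\,\operatorname*{median}_{1\le k\le K}\ \hat v_\ell\big(Y^{(k)}\big).
\end{equation}
The batch size can also be selected from the data, separately for each series. Among the powers of two not exceeding $n/64$, let
\begin{equation}\label{lepski}
\hat\ell=\min\big\{\ell:\ |\hat v_\ell-\hat v_{\ell'}|\le2(\ell'/n)^{1/2}\log n\ \text{ for all }\ell'\ge\ell\big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
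Let $X$ be a stationary sequence in a Polish space, not necessarily Markov, that satisfies \eqref{mixing}. Let $p\in(2,\infty]$ and $\kappa>0$. Let $\mathcal G$ be a set of at most $e^K$ functions with $\|g(X_0)\|_p\le1$, and suppose that $n\ge A_0$.
\begin{enumerate}
\item With $\ell=\lceil n^{1-2\gamma}\rceil$, for every $x\ge36$,
\[
\P\Big(\max_{g\in\mathcal G}|\hat\sigma^2(g)-\sigma_g^2|>A\,x\,m\,n^{-\gamma}\Big)\le(36/x)^{K/2}+8Bn^{-q}.
\]
\item With the batch size \eqref{lepski}, which does not involve $p$, $q$ or $B$,
\[
\P\Big(\max_{g\in\mathcal G}|\hat\sigma^2(g)-\sigma_g^2|>A\,m\,n^{-\gamma}\log n\Big)\le(A/\log n)^{K/4}+8Bn^{-q}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator ignores the first $nm$ steps. By Lemma \ref{lem:mixing}, the theorem therefore also holds for a chain of the class started at a point $x_0$, after adding $AV(x_0)^\eta n^{-q}$ to the right-hand sides.
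\end{remark}

\subsection{Optimal exponents}

Call $\theta$ \emph{attainable} if there are estimators for which $T^\theta|\hat\sigma_T^2-\sigma_f^2|$ is bounded in probability, uniformly over the class, as $T\to\infty$. Call an estimator \emph{quadratic} if it equals $\sum_{s,t\le T}w_{st}f(X_s)f(X_t)$ for non-random weights $w_{st}$, which may depend on $T$ and on the constants of the class.

\begin{theorem}\label{thm:three}
Consider the class with $d=m=1$ under Assumption \ref{ass:moment}.1.
\begin{enumerate}
\item The largest attainable exponent is $\gamma$.
\item The largest exponent attainable by quadratic estimators is $\gamma_0=\frac\kappa{2\kappa+1}\wedge\frac\kappa{q+1}$. We have $\gamma_0<\gamma$ if and only if $q(1-4/p)>2$.
\item If the indicators $\one_C(X_t)$ are also observed, the supremum of the attainable exponents is $\frac12\wedge\frac\kappa{q+1}$.
\end{enumerate}
\end{theorem}

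\begin{remark}
The two terms in $\gamma$ reflect different obstructions. The term $\kappa/(q+1)$ comes from excursions so rare that the run may contain none. The term $q/(2q+1)$ comes from excursions that occur often but are too faint to be recognised. Part 3 shows that knowing the small set removes the second obstruction, up to a factor $T^{o(1)}$, but not the first. Regenerative estimators \cite{HJPR} use knowledge of this kind, so part 1 does not apply to them.
\end{remark}

\section{High-dimensional Output Analysis}\label{sec:high}

\subsection{Estimation of the covariance matrix}

We build matrix estimators from \eqref{median} with $\ell=\lceil n^{1-2\gamma}\rceil$. The entry-wise estimator is
\begin{equation}\label{entrywise}
\hat\Sigma_{ij}=\hat\sigma^2\big(\tfrac12(f_i+f_j)\big)-\hat\sigma^2\big(\tfrac12(f_i-f_j)\big).
\end{equation}
For the spectral norm, fix a $\frac14$-net $\mathcal N$ of the unit sphere with at most $9^d$ points, and let
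\begin{equation}\label{net}
\hat\Sigma\in\operatorname*{argmin}_{\Sigma\succeq0}\ \max_{u\in\mathcal N}\big|u^\top\Sigma u-\hat\sigma^2(\langle u,f\rangle)\big|.
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|l|}
\hline
\textbf{norm} & \textbf{Assumption} & $D$ & \textbf{rate $r$} & \textbf{estimator}\\ \hline
$|\cdot|$ & \ref{ass:moment}.1 & $1$ & $d\,m\,(m/T)^\gamma$ & \eqref{entrywise}, $K=1$\\ \hline
$|\cdot|_{\max}$ & \ref{ass:moment}.1 & $\log(2d)$ & $m\,(m\log(2d)/T)^\gamma$ & \eqref{entrywise}, $K=\lceil\log(2d^2)\rceil$\\ \hline
$|\cdot|_*$ & \ref{ass:moment}.2 & $d$ & $m\,(md/T)^\gamma$ & \eqref{net}, $K=3d$\\ \hline
\end{tabular}
\caption{Minimax rates for $\Sigma_f$}
\label{tab:rates}
\end{table}

\begin{theorem}\label{thm:minimax}
Fix $\zeta\in(0,1)$ and a row of Table \ref{tab:rates}, with norm $\|\cdot\|$. There are constants $A_0,A_1,a_1$, which may depend on $\zeta$, such that the following hold whenever $T\ge A_0mD$.
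\begin{enumerate}
\item The listed estimator satisfies $\P(\|\hat\Sigma-\Sigma_f\|>A_1r)\le\zeta$ throughout the class.
\item For every estimator there is a reversible chain in the class for which $\P(\|\hat\Sigma-\Sigma_f\|\ge a_1r)\ge1/3$. One can take $E\subseteq\R^{d+1}$, with $f$ the first $d$ coordinates.
\end{enumerate}
\end{theorem}

Under Assumption \ref{ass:moment}.2 the matrix $\Sigma_f$ has spectral norm $O(m)$. It can thus be estimated uniformly with error $o(m)$ if and only if $T/(md)\to\infty$. Batch means does not achieve this threshold.

\begin{proposition}\label{prop:bm}
Let $m=1$ and $d=d_T$, and consider the class under Assumption \ref{ass:moment}.2. If the batch means estimator, with any deterministic batch size at most $T/8$, is uniformly consistent in spectral norm as $T\to\infty$, then $d=o(T^{\eta(1-2/p)})$.
\end{proposition}

\begin{remark}
The estimator \eqref{entrywise} costs $O(d^2T)$ operations. The cost of \eqref{net} is exponential in $d$, and we do not know whether the spectral rate can be attained in polynomial time. By part 2 of Theorem \ref{thm:upper}, the last two rates in Table \ref{tab:rates} are attained up to a factor $\log T$ without knowledge of $\eta$ or $p$.
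\end{remark}

\subsection{Termination criteria}

For $2^j\le t<2^{j+1}$ with $j$ large, let $\hat\Sigma_t$ be \eqref{entrywise} computed from the first $2^j$ steps with $K=\lceil\log(2d^2j)\rceil$. When $\hat\Sigma_t$ is positive definite, let $\mathcal C(t)$ be the usual $\chi^2$ confidence ellipsoid of a fixed nominal level, centred at the ergodic average and with covariance $\hat\Sigma_t/t$. The fixed-volume rule stops at
\[
T(\varepsilon)=\inf\{t\ge1/\varepsilon:\ \hat\Sigma_t\succ0,\ \Vol(\mathcal C(t))^{1/d}\le\varepsilon\}.
\]
Let $v_f$ be the value of $t\Vol(\mathcal C(t))^{2/d}$ when $\hat\Sigma_t$ is replaced by $\Sigma_f$. It is a known multiple of $\det(\Sigma_f)^{1/d}$, and $v_f/\varepsilon^2$ is the ideal run length.

\begin{corollary}\label{cor:stop}
Suppose that Assumption \ref{ass:moment}.1 holds.
\begin{enumerate}
\item For each fixed member of the class, $|\hat\Sigma_t-\Sigma_f|=O((t^{-1}\log\log t)^\gamma)$ almost surely. If $\Sigma_f\succ0$, then as $\varepsilon\downarrow0$,
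\[
\frac{\varepsilon^2T(\varepsilon)}{v_f}=1+O\Big(\big(\varepsilon^2\log\log\tfrac1\varepsilon\big)^\gamma\Big)\quad\text{almost surely},
\]
and the coverage probability of $\mathcal C(T(\varepsilon))$ tends to the nominal level.
\item Let $d=m=1$. There is $a_2>0$ such that, for all small $\varepsilon$ and every stopping time $\tau$ of the trajectory, some member of the class with $\sigma_f^2>0$ satisfies $\P(|\varepsilon^2\tau/v_f-1|\ge a_2\varepsilon^{2\gamma})\ge1/3$.
\end{enumerate}
\end{corollary}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Preliminary results on drift and mixing}

We use the following consequence of \cite[Proposition 2.2]{DFMS}. If a kernel $\tilde P$ satisfies $\tilde PV\le V-cV^\eta+b\one_C$ with $V\ge1$, then its return time to $C$ satisfies
\begin{equation}\label{return}
\E_x\tau_C^{q+1}\le A(\eta,c,b)\,V(x).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mixing}]
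The argument is standard, and we include it to show that the constants are uniform. Let $\tilde P=P^m$ and $R=(4b/c)^{1/\eta}$. Two independent copies of $\tilde P$ satisfy the drift inequality with function $\bar V(x,x')=V(x)+V(x')$, constants $c/2$ and $2b$, and set $\bar C=\{\bar V\le R\}$.

By \eqref{return} there is a constant $k_0$ such that, from any $x$ with $V(x)\le R$, the skeleton visits $C$ by time $k_0$ with probability at least $1/2$. Since $\nu(C)=1$, repeated use of the minorisation gives $\tilde P^{k_0+1}(x,\cdot)\ge\alpha'\nu$, where $\alpha'=\alpha^{k_0+1}/2$.

Run the two copies independently until the pair is in $\bar C$. Couple the next $k_0+1$ steps so that they end at the same point with probability at least $\alpha'$, and start again after a failure. Given the past at the start of an attempt, the mean of $\bar V$ at its end is at most $R+2b(k_0+1)$. By \eqref{return} and Minkowski's inequality, the meeting time has $L^{q+1}$ norm at most
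\[
A\,\bar V(x,x')^{1/(q+1)}+A\sum_{j\ge0}(1-\alpha')^{j/(q+1)}\lesssim\bar V(x,x')^{1/(q+1)}.
\]
Hence $\|\tilde P^k(x,\cdot)-\tilde P^k(x',\cdot)\|_{\rm TV}\lesssim1\wedge(\bar Vk^{-q-1})\le\bar V^\eta k^{-q}$, because $(q+1)\eta=q$. Both claims follow by integration, using $\pi(V^\eta)\le b/c$ \cite[Theorem 14.3.7]{MT}.
\end{proof}

For a random variable $\xi$ let $Q_\xi(u)=\inf\{x\ge0:\P(|\xi|>x)\le u\}$, so that $Q_\xi(u)\le\|\xi\|_pu^{-1/p}$. We need three known results. The first two are proved for strong mixing coefficients, which are bounded by the $\beta$ coefficients.

\smallskip\noindent
\emph{Covariance inequality} \cite[Theorem 1.1]{Rio}. If the coefficient between $\xi$ and $\xi'$ is at most $\beta$, then
\begin{equation}\label{cov}
|\Cov(\xi,\xi')|\le2\int_0^\beta Q_\xi(u)Q_{\xi'}(u)\,du.
\end{equation}

\noindent
\emph{Fuk--Nagaev inequality} \cite[Theorem 6.2]{Rio}. Let $(Y_t)$ be stationary and centred with finite variance. Put $Q=Q_{Y_1}$ and $s_L^2=\sum_{i,j\le L}|\Cov(Y_i,Y_j)|$, and let $H$ be the generalised inverse of $u\mapsto Q(u)\,\#\{k\ge0:\beta(k)>u\}$. For $x>0$ and $r\ge1$,
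\begin{equation}\label{fn}
\P\big(|Y_1+\dots+Y_L|\ge4x\big)\le4\Big(1+\frac{x^2}{rs_L^2}\Big)^{-r/2}+\frac{4L}x\int_0^{H(x/r)}Q(u)\,du.
\end{equation}

\noindent
\emph{Berbee's coupling} \cite{Berbee}. Given random elements $\xi_1,\xi_2,\dots$ of a Polish space, an extension of the probability space carries independent $\xi_j^*$ with the same marginal laws, such that $\P(\xi_j\ne\xi_j^*)$ is at most the $\beta$ coefficient between $\xi_j$ and $(\xi_1,\dots,\xi_{j-1})$.

\smallskip
Finally, define $p_*=(q+1)/(1+q/p)$. Direct calculation shows that
\begin{equation}\label{pstar}
1-\frac2{p_*}=\frac\kappa{q+1},\qquad\text{and that}\qquad \kappa>0\ \Longleftrightarrow\ \frac1q+\frac{p_*}p<1 .
\end{equation}

\subsection{The risk of the multiscale estimator}

\begin{proposition}\label{prop:core}
Let $(Y_t)$ be stationary and equal in law to $(-Y_t)$, with $\|Y_1\|_p\le1$, $\beta(k)\le Bk^{-q}$ and $\kappa>0$. Let $v=\sum_{k\in\mathbb Z}\E Y_0Y_k$. If $n^{1-2\gamma}\le\ell\le n/64$, then
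$\E(\hat v_\ell-v)^2\lesssim\ell/n$.
\end{proposition}

\begin{proof}
Put $\delta=(\ell/n)^{1/2}$ and $s=2/(1-\gamma)$. Then $2<s<4$, and $s\le p_*$ by \eqref{pstar}. The lower bound on $\ell$ says that $M^s\ge n$, so
\begin{equation}\label{Mbounds}
M^{2-s}\le\delta,\qquad M^{4-s}\le\ell .
\end{equation}
By \eqref{pstar} we can fix $a\in(s,4)$ with $1/q+a/p<1$. Sums over $L$ run over $\ell,2\ell,4\ell,\dots$. Define
\[
x_L=L^{1+q/p},\qquad \omega_L=(x_L/M)^{2-s}\wedge(x_L/M)^{a-s}.
\]
Since $2<s<a$ and $x_{2L}\ge2x_L$, and since $L^{q+1}=x_L^{p_*}$, we have
\begin{equation}\label{omega}
\omega_L\le1,\qquad\sum_L\omega_L^{1/2}\lesssim1,\qquad L^{-q-1}\le x_L^{-s}.
\end{equation}
At a given scale $L$ we abbreviate $S_i=S_{L,i+1}$, $W_i=[S_i]_M$ and $U_i=[S_i]_{t_L}$. All three are centred, by symmetry, and $Q_{S_i}(u)\le Lu^{-1/p}$.

\medskip\noindent
\emph{Step 1: decomposition over scales.}
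By \eqref{cov}, $|\E Y_0Y_k|\lesssim k^{-1-\kappa}$. Let $c_{L,j}=L^{-1}\E S_0S_j$ and $F_L=c_{L,0}+2c_{L,1}$. Then $F_L$ is a weighted sum of the autocovariances, with weights in $[0,1]$ that equal one for $|k|\le L$. Hence
\begin{equation}\label{flat}
|F_L-v|\lesssim L^{-\kappa}.
\end{equation}
Splitting each batch of length $2L$ into halves gives $F_{2L}-F_L=2c_{L,2}+c_{L,3}$. Therefore
\begin{equation}\label{telescope}
v=c_{\ell,0}+2c_{\ell,1}+\sum_L(2c_{L,2}+c_{L,3}).
\end{equation}
The two batches in $c_{L,2}$ or $c_{L,3}$ are at least $L$ steps apart.

\medskip\noindent
\emph{Step 2: moments of batch sums.}
In \eqref{fn} we have $s_L^2\lesssim L$ and $H(x)\lesssim x^{-1/(1/q+1/p)}$. With $r=6$, the second term is $O(Lx^{-p_*})$. Thus
\begin{equation}\label{tail}
\P(|S_0|>x)\lesssim L^3x^{-6}+Lx^{-s},\qquad x\ge1.
\end{equation}
Integrating \eqref{tail} and using \eqref{Mbounds}, we obtain
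\begin{align}
\E W_0^4&\lesssim L^2+LM^{4-s}\lesssim L^2 &&\text{for }\ell\le L\le M^2,\label{fourth}\\
\E\big[S_0^2;\,|S_0|>M\big]&\lesssim\ell^3M^{-4}+\ell M^{2-s}\lesssim\ell\delta &&\text{for }L=\ell.\label{second}
\end{align}

\medskip\noindent
\emph{Step 3: bias.}
At scale $\ell$ and for $j=0,1$,
\[
|S_0S_j-W_0W_j|\le S_0^2\one_{\{|S_0|>M\}}+S_j^2\one_{\{|S_j|>M\}}.
\]
By \eqref{second}, the first two terms of \eqref{estimator} estimate those of \eqref{telescope} with bias $O(\delta)$.

Now let $j\in\{2,3\}$. The term $c_{L,j}$ is estimated by a quantity with mean $L^{-1}\E(W_0W_j-U_0U_j)$. This includes the scales omitted from \eqref{estimator}, where $U_i=W_i$. It therefore suffices to prove
\begin{equation}\label{twosums}
\sum_LL^{-1}|\E(S_0S_j-W_0W_j)|\lesssim\delta,\qquad\sum_LL^{-1}|\E U_0U_j|\lesssim\delta .
\end{equation}

For the first sum, write $S_0S_j-W_0W_j=(S_0-W_0)S_j+W_0(S_j-W_j)$, and note that $Q_{S_0-W_0}(u)\le(Lu^{-1/p}-M)_+$. Apply \eqref{cov} and substitute $u=L^{-q}w$. With $y(w)=x_Lw^{-1/p}$ this gives
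\[
L^{-1}|\E(S_0S_j-W_0W_j)|\lesssim L^{-q-1}\int_0^By^2\one_{\{y>M\}}\,dw
\lesssim x_L^{-s}\big(x_L^2\wedge x_L^aM^{2-a}\big)=M^{2-s}\omega_L .
\]
Here we used $y^2\one_{\{y>M\}}\le y^2\wedge y^aM^{2-a}$ and $a<p$. The first bound in \eqref{twosums} follows from \eqref{Mbounds} and \eqref{omega}.

For the second sum, $Q_{U_0}(u)\le t_L\wedge Lu^{-1/p}$, so \eqref{cov} gives
\[
L^{-1}|\E U_0U_j|\lesssim\big(\ell^{-2}L^{2-q}\big)\wedge L^{-\kappa}.
\]
If $q>2$, the sum is $O(\ell^{-q})$, and $\ell^{-q}\le\delta$ because $\ell\ge n^{1/(2q+1)}$. If $q\le2$, then $\kappa\le q-1\le q/2$, so $\ell\ge n^{1-2\kappa/(q+1)}\ge n^{1/(q+1)}$. The sum is then $O(\ell^{-\kappa})$, and $\ell^{-\kappa}\le n^{-\gamma}\le\delta$.

\medskip\noindent
\emph{Step 4: variance.}
Let $\bar Q(u)=M\wedge Lu^{-1/p}$ and $J_L=\sum_{k\ge1}\int_0^{\beta(kL)}\bar Q(u)^4\,du$. The number of $k\ge1$ with $\beta(kL)>u$ is at most $L^{-1}(B/u)^{1/q}$, and it is zero for $u\ge BL^{-q}$. We use the substitution of Step 3, together with $(M\wedge y)^4\le M^2y^2\wedge M^{4-a}y^a$ and $1/q+a/p<1$, to get
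\begin{equation}\label{J}
\frac{J_L}L\lesssim L^{-q-1}\int_0^Bw^{-1/q}(M\wedge y)^4\,dw\lesssim M^{4-s}\omega_L\le\ell\,\omega_L .
\end{equation}

Each term of \eqref{estimator} is a multiple of $(Lk_L)^{-1}\sum_iG_i$, where $(G_i)$ is stationary, $G_i$ is a function of $(S_i,S_{i+j})$ with $j\le3$, and $|G_i|\le|W_iW_{i+j}|$. Since $|G_i|\le M^2$ and $\|G_i\|_{p/2}\le L^2$, we have $Q_{G_i}\le\bar Q^2$. For $k\ge5$, the variables $G_0$ and $G_k$ depend on times at least $(k-4)L$ apart. We use Cauchy--Schwarz for $k\le4$ and \eqref{cov} for $k\ge5$, and obtain
\begin{equation}\label{varavg}
\Var\Big(\frac1{Lk_L}\sum_iG_i\Big)\lesssim\frac{\E G_0^2+J_L}{nL}.
\end{equation}

For the first two terms of \eqref{estimator}, $L=\ell$ and $\E G_0^2\lesssim\ell^2$ by \eqref{fourth}. Their variance is $O(\delta^2)$.

For $\Delta_{L,j}$ we have $G_0=R_0W_j+U_0R_j$, where $R_i=W_i-U_i$. Since $|R_0|\le W_0^2/t_L$ and $t_L=L^{3/2}/\ell$, inequality \eqref{fourth} yields $\E R_0^2\lesssim\ell^2/L$ and $\E W_0^2\lesssim L$. The two batches are at least $L$ steps apart, so \eqref{cov} applied to the squares gives
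\[
\E G_0^2\lesssim\E R_0^2\,\E W_0^2+J_L\lesssim\ell^2+J_L .
\]
By \eqref{J} and \eqref{varavg}, the standard deviation of $\Delta_{L,j}$ is $O\big(\delta\,[(\ell/L)^{1/2}+\omega_L^{1/2}]\big)$. By \eqref{omega} these bounds sum to $O(\delta)$, which completes the proof.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consecutive stretches are separated by $nm$ steps. By Berbee's coupling we can replace them by independent copies, each of which differs from the original with probability at most $Bn^{-q}$. By Markov's inequality, fewer than $K/4$ of the $K$ pairs are altered, except with probability $8Bn^{-q}$. This event does not depend on $g$.

Computed from the copies, the series $Y^{(k)}$ are independent. Each is an initial segment of half the difference of two independent copies of a stationary sequence. That process is symmetric, has $L^p$ norm at most one, has mixing coefficients $O(k^{-q})$, and has asymptotic variance $v=\sigma_g^2/(2m)$. So Proposition \ref{prop:core} applies.

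In part 1, Chebyshev's inequality shows that each of the $K$ estimates misses $v$ by more than $Axn^{-\gamma}/2$ with probability at most $x^{-2}$. The probability that at least $K/4$ of them miss, for some $g\in\mathcal G$, is at most $e^K2^Kx^{-K/2}\le(36/x)^{K/2}$. Outside the two exceptional events, more than half of the actual estimates are accurate for each $g$, and hence so is their median.

In part 2, let $\ell^*$ be the smallest power of two with $\ell^*\ge n^{1-2\gamma}$. By Proposition \ref{prop:core} and a union bound, with probability $1-O(1/\log n)$ we have $|\hat v_\ell-v|\le(\ell/n)^{1/2}\log n$ for all candidates $\ell\ge\ell^*$. On that event $\hat\ell\le\ell^*$, and \eqref{lepski} gives $|\hat v_{\hat\ell}-v|\le3(\ell^*/n)^{1/2}\log n$. Now repeat the median argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}, part 1]
Lemma \ref{lem:mixing} gives \eqref{mixing}, and in each row $n$ is of order $T/(mD)$. Formula \eqref{entrywise} holds exactly for the true variances, so the second row follows from Theorem \ref{thm:upper} with $|\mathcal G|\le2d^2$.

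For the first row, both stretches equal their independent copies with probability at least $1-2Bn^{-q}$. For the estimator computed from the copies, Proposition \ref{prop:core} gives $\E|\hat\Sigma-\Sigma_f|^2\lesssim d^2m^2n^{-2\gamma}$.

For the third row, $\Sigma_f$ is feasible in \eqref{net}, so
\[
|\hat\Sigma-\Sigma_f|_*\le2\max_{u\in\mathcal N}|u^\top(\hat\Sigma-\Sigma_f)u|\le4\max_{u\in\mathcal N}\big|\hat\sigma^2(\langle u,f\rangle)-u^\top\Sigma_fu\big|.
\]
Theorem \ref{thm:upper} applies because $9^d\le e^{3d}$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:lower}

All our examples come from one construction. Let $L\ge6$ and $\phi=L^{-q}$. Let $\lambda$ be a symmetric distribution on a finite symmetric set $\mathcal Z$, whose elements we call \emph{bursts}. Add an ordinary regime $\circ$, and put $\varpi=(1-\phi)\delta_\circ+\phi\lambda$. Let $h(\circ)=1$ and $h=1/L$ on $\mathcal Z$, and let $\nu_0$ be the probability measure proportional to $h\varpi$. Then
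\begin{equation}\label{nu0}
\nu_0\le2\varpi,\qquad L^{-q-1}\le\nu_0(\mathcal Z)\le2L^{-q-1}.
\end{equation}
From $z$, the regime chain $(Z_t)$ is redrawn from $\nu_0$ with probability $h(z)$, and otherwise stays at $z$. It is reversible for $\varpi$, and its quadratic form $\varpi((1-h)g^2)+\varpi(hg)^2/\varpi(h)$ is non-negative. Its kernel dominates $\nu_0/L$, so its spectrum on centred functions lies in $[0,1-1/L]$.

Given the regimes, draw $X_t$ independently from laws $\pi_{Z_t}$ carried by disjoint sets. Then $X$ is a reversible Markov chain. Call its kernel $P_1$, and put $P=(1-1/m)I+P_1/m$.

\begin{lemma}\label{lem:burst}
The kernel $P$ satisfies Drift Condition \ref{drift} and Minorisation Condition \ref{minor} with $c=\alpha=1/4$, $b=3$ and $\upsilon=1$. If $\bar f(z)=\pi_z(f)$ is odd on $\mathcal Z$ and $\bar f(\circ)=0$, then
\begin{equation}\label{sigmaburst}
\Sigma_f=(2m-1)\,\pi(ff^\top)+2m\phi(L-1)\,\lambda(\bar f\bar f^\top).
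\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be the set of states in regime $\circ$. Put $V=1$ on $C$ and $V=L^{q+1}$ elsewhere. By \eqref{nu0}, the mean of $V$ after a redraw is at most $3$. Hence $P_1V\le V+2$ and $P_1V\le L^{q+1}-L^q/2$ everywhere.

The kernel $P^m$ makes a binomial number of $P_1$-steps, with mean one. This number is positive with probability at least $1/2$, and it equals one with probability at least $1/e$. It follows that $P^mV\le V-V^\eta/4$ off $C$ and $P^mV\le3$ on $C$. Also $P^m(x,\cdot)\ge e^{-1}\nu_0(\circ)\pi_\circ\ge\pi_\circ/4$ for $x\in C$.

Finally, $P_1^kf=(1-h)^k\bar f$ for $k\ge1$. Since $I-P=(I-P_1)/m$, we have $\Sigma_f=2m\sum_{k\ge0}\pi(fP_1^kf^\top)-\pi(ff^\top)$, which is \eqref{sigmaburst}.
\end{proof}

If $P_1$ is independent sampling, the same conditions hold with $V=1$ and $C=E$.

\begin{lemma}\label{lem:mgf}
Let $\mathcal Z=\{-1,1\}$, identify $\circ$ with $0$, and let $Z,Z'$ be independent stationary regime chains. For $|s|\le1/(2L)$,
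\[
\E\exp\Big(s\sum_{t=1}^nZ_tZ_t'\Big)\le\exp(9nLs^2\phi^2).
\]
\end{lemma}

\begin{proof}
We use the operator method of \cite{Lezaud}. The kernel $\Pi$ of the pair is self-adjoint, with spectrum in $[0,1-1/L]$ on centred functions. Let $g(z,z')=zz'$. The expectation equals $\langle1,\mathcal T^n1\rangle$ for the non-negative operator $\mathcal T=\Pi^{1/2}e^{sg}\Pi^{1/2}$. We have $\E e^{sg}\le1+s^2\phi^2$ and $\|e^{sg}-1\|_2\le2|s|\phi$. Also $e^{|s|}(1-1/L)\le1-1/(2L)$. For a unit vector $\psi=\psi_0+\psi_1$ with $\psi_0$ constant and $\psi_1$ centred, it follows that
\[
\langle\psi,\mathcal T\psi\rangle\le\psi_0^2(1+s^2\phi^2)+4|s|\phi\|\psi_1\|+\Big(1-\frac1{2L}\Big)\|\psi_1\|^2\le1+9Ls^2\phi^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}, part 2]
The first row follows from the second row with $d=1$, by repeating one feature $d$ times. For the second row let $u$ be uniform on the standard basis of $\R^d$, and for the third let it be uniform on $\{\pm d^{-1/2}\}^d$. In both cases $\|\Sigma\|\ge|u^\top\Sigma u|$. If $\rho=\langle u,u'\rangle$ for two independent draws, then
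\begin{equation}\label{prior}
\E e^{aD\rho^2}\le1+2a,\qquad 0\le a\le1/4 .
\end{equation}
Indeed, the left side equals $1+((2d)^a-1)/d$ in the first case and is at most $(1-2a)^{-1/2}$ in the second. We fix $a=1/50$, so that a $\chi^2$ divergence of at most $2a$ implies a total variation distance of at most $1/10$.

Let $n=\lceil40T/m\rceil$. A run of $P$ of length $T$ is a run of $P_1$ read on an independent clock. It uses more than $n$ states of $P_1$ with probability at most $1/20$. We give two families, each with a null chain and alternatives indexed by $u$, such that the null and the mixture of alternatives are within total variation $3/20$ over $n$ states of $P_1$. The runs of $P$ are then within $1/5$. If $\|\Sigma_u-\Sigma_0\|\ge2\varrho$ for all $u$, the test $\{\|\hat\Sigma-\Sigma_0\|\ge\varrho\}$ shows that some chain in the family has error at least $\varrho$ with probability at least $2/5$.

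In both families $f$ carries a factor $a_p>0$ that depends only on $p$. The choice $a_p=1/2$ gives Assumption \ref{ass:moment}.1. For finite $p$, a small enough $a_p$ gives Assumption \ref{ass:moment}.2, by Hoeffding's and H\"older's inequalities. In both families the state can be encoded by $f$ and one further real coordinate.

\medskip\noindent
\emph{Faint bursts.}
Take $\mathcal Z=\{-1,1\}$, identify $\circ$ with $0$, and let
\[
L=\big(3n/(aD)\big)^{1/(2q+1)},\qquad\theta^2=1/(2L).
\]
In regime $z$, draw $y\in\{-1,1\}^d$ with independent coordinates of means $z\theta u_j$, and let $f=a_py$. Under the null, the $y_t$ are independent and uniform.

The state must determine the regime without revealing it to the estimator, so we add a label. Partition the circle $\R/\mathbb Z$ into arcs $I_z$ of lengths $\varpi(z)$. As part of the prior, draw independent uniform rotations $o_1,\dots,o_J$, where $J=20n^2$. In regime $z$ the label is $(i,w)$, where $i$ is uniform on $\{1,\dots,J\}$ and $w$ is uniform on $o_i+I_z$. Under the null the labels are independent and uniform. The indices $i_1,\dots,i_n$ have the same law under all hypotheses, and they are distinct with probability at least $19/20$. Given distinct indices, after averaging over the rotations, the $w_t$ are independent, uniform and independent of $(y_t)$.

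It remains to compare the laws of $(y_t)_{t\le n}$. The likelihood ratio of the mixture is $\E_{u,Z}\prod_{t,j}(1+Z_t\theta u_jy_{tj})$. By Lemma \ref{lem:mgf} and \eqref{prior}, its second moment under the null is
\[
\E\prod_{t,j}(1+\theta^2Z_tZ_t'u_ju_j')\le\E\exp\Big(\theta^2\rho\sum_tZ_tZ_t'\Big)\le\E\exp\big(\tfrac94nL^{-2q-1}\rho^2\big)\le1+2a .
\]
The total variation distance is therefore at most $3/20$. By \eqref{sigmaburst},
\[
a_p^{-2}\,u^\top(\Sigma_u-\Sigma_0)u=(2m-1)\phi\theta^2\Big(1-\sum_ju_j^4\Big)+2m\phi(L-1)\theta^2\ge\frac{m\phi}2\gtrsim m\Big(\frac{mD}T\Big)^{q/(2q+1)}.
\]

\medskip\noindent
\emph{Rare bursts.}
Take $\mathcal Z=\{-1,0,1\}^d$ and $L=(120n/(aD))^{1/(q+1)}$. In regime $\circ$ let $f=a_py$ with $y$ uniform on $\{-1,1\}^d$. In burst $z$ let $f=a_p\phi^{-1/p}z$. The null has the uniform burst law $\lambda_0$, and the alternatives have $\lambda_u(dz)=\frac32\langle u,z\rangle^2\lambda_0(dz)$. Expanding the product gives
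\[
\lambda_0\big(\langle u,z\rangle^2\langle u',z\rangle^2\big)=\tfrac49(1+2\rho^2)-\tfrac23\sum_ju_j^2u_j'^2 .
\]
Hence $\lambda_u(\langle u,z\rangle^2)\ge1$, whereas $\lambda_0(\langle u,z\rangle^2)=2/3$. Since $\phi^{1-2/p}L=L^{-\kappa}$, formula \eqref{sigmaburst} gives
\[
u^\top(\Sigma_u-\Sigma_0)u\ge\tfrac13a_p^2\,mL^{-\kappa}\gtrsim m\Big(\frac{mD}T\Big)^{\kappa/(q+1)}.
\]

Reveal all redraw times, and which redraws produce a burst. This information has the same law under every hypothesis. For $A_0$ large we have $L\le n$, so the mean number of bursts is at most $\phi+2nL^{-q-1}\le aD/40$. The number exceeds $aD/2$ with probability at most $1/20$. Given $k\le aD/2$ bursts, the hypotheses differ only in the law of the $k$ burst values. The second moment of the likelihood ratio of the mixture is then at most $\E(1+2\rho^2)^k\le1+2a$, by \eqref{prior}. Again the total variation distance is at most $3/20$.

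In both families $L\ge6$ once $A_0$ is large. The larger of the two separations is of order $m(mD/T)^\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

Part 1 is Theorem \ref{thm:minimax} with $d=m=1$.

\medskip\noindent
\emph{Part 2, lower bound.}
By part 1, no estimator attains an exponent above $\kappa/(q+1)$. Let $w=(w_{st})$ be the weight matrix of a quadratic estimator, which we may take to be symmetric, and let $L=T^{1/(2\kappa+1)}$.

Suppose first that $|w|\ge L^{-\kappa}/16$. Let $f(X_t)=(\xi_t+\xi_t')/2$ with independent uniform signs $\xi_t,\xi_t'$. The error $e$ is a polynomial of degree two in these signs, with variance at least $|w|^2/4$. Bonami's lemma \cite[Chapter 9]{OD} gives $\E e^4\le81(\E e^2)^2$. By the Paley--Zygmund inequality, $|e|\ge L^{-\kappa}/64$ with probability at least $1/144$.

Suppose next that $|w|<L^{-\kappa}/16$. Take the regime chain with $\mathcal Z=\{-1,1\}$ and $f=\phi^{-1/p}Z_t$. By \eqref{sigmaburst}, $\sigma_f^2\ge L^{-\kappa}$. By \eqref{nu0},
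\[
\E|Z_sZ_t|\le\phi(1-1/L)^{|s-t|}+2\phi^2 .
\]
The matrix on the right has Frobenius norm at most $\phi\sqrt{2TL}+2\phi^2T\le4\phi L^{1+\kappa}$. By Cauchy--Schwarz,
\[
\E|\hat\sigma^2|\le4\phi^{1-2/p}L^{1+\kappa}|w|=4|w|<L^{-\kappa}/4 .
\]
So the error is at least $L^{-\kappa}/2$ with probability at least $1/2$. In both cases the error is of order at least $T^{-\kappa/(2\kappa+1)}$ with probability bounded away from zero.

\medskip\noindent
\emph{Part 2, upper bound.}
Take $K=1$ and $\ell=\lceil n^{1-2\gamma_0}\rceil$, and apply the unclipped statistic $2\hat c_{\ell,0}(\infty)+4\hat c_{\ell,1}(\infty)$ to $Y^{(1)}$. This is a quadratic estimator. After Berbee's coupling we are in the setting of Proposition \ref{prop:core}, because $\gamma_0\le\gamma$.

Let $x\ge1$. By \eqref{tail}, some batch sum exceeds $xM$ in absolute value with probability $O(x^{-2})$. Otherwise the statistic equals its version clipped at $xM$. Since $|[y]_{xM}|\le x|[y]_M|$, Steps 3 and 4 show that this version estimates $2F_\ell$ with root mean squared error $O(x^2(\ell/n)^{1/2})$. By \eqref{flat}, $|F_\ell-v|\lesssim\ell^{-\kappa}\le(\ell/n)^{1/2}$. So $\gamma_0$ is attained.

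Finally, $\kappa<q$, so $\gamma_0<\gamma$ exactly when $2\kappa>q$. This is the condition $q(1-4/p)>2$.

\medskip\noindent
\emph{Part 3.}
The chains with rare bursts all have the same set $C$, so no exponent above $\kappa/(q+1)$ is attainable. Estimating the variance of independent Bernoulli variables excludes exponents above $1/2$.

For the upper bound, cut the trajectory at its visits to $C$. Let $\Lambda_j$ be the length of the $j$th excursion, and let $\Phi_j$ be the sum of $f$ over it. The chain observed at its visits to $C$ has invariant law $\pi(\cdot\mid C)$, and its kernel dominates $\alpha\nu$. Started from this law, $(\Phi_j,\Lambda_j)$ is stationary with $\beta(k)\le(1-\alpha)^{k-1}$.

By \eqref{return}, $\|\Lambda_j\|_{q+1}\lesssim1$ from every starting point in $C$. By Kac's formula, $1/\pi(C)=\E\Lambda_j\lesssim1$, and for finite $p$ the sum of $|f|^p$ over an excursion has mean at most $1/\pi(C)$. H\"older's inequality applied to $|\Phi_j|\le\Lambda_j^{1-1/p}(\sum|f|^p)^{1/p}$ gives $\|\Phi_j\|_{p_*}\lesssim1$. For $p=\infty$ use $|\Phi_j|\le\Lambda_j$.

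The sequences $f(X_t)-\pi(f)$ and $\Phi_j-\pi(f)\Lambda_j$ both satisfy the functional central limit theorem \cite{Herrndorf}. Their partial sums agree, up to the initial segment, after a time change with asymptotic slope $1/\pi(C)$. Hence
\begin{equation}\label{induced}
\sigma_f^2=\pi(C)\,\big(1,-\pi(f)\big)\,\Sigma_{(\Phi,\Lambda)}\,\big(1,-\pi(f)\big)^\top .
\end{equation}

Let $k=\lfloor T/\log T\rfloor$. Discard $k$ excursions and keep the next $k$. The time of the first visit to $C$ has mean at most $\E\Lambda_j^2\lesssim1$. So by Markov's inequality these excursions are complete by time $T$ with probability tending to one, uniformly over the class. Their law is within total variation $(1-\alpha)^k$ of the stationary one.

Apply Theorem \ref{thm:upper} and \eqref{entrywise} to a constant multiple of $(\Phi_j,\Lambda_j)$, with $p_*$ in place of $p$ and an arbitrarily large mixing exponent $q'$. As $q'\to\infty$, the resulting exponent tends to $\frac12\wedge(1-2/p_*)=\frac12\wedge\frac\kappa{q+1}$. The ergodic averages estimate $\pi(f)$ and $\pi(C)$ with mean squared error $O(1/T)$. Substituting these estimates in \eqref{induced} finishes the proof.\qed

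\subsection{Proofs of Proposition \ref{prop:bm} and Corollary \ref{cor:stop}}

\begin{proof}[Proof of Proposition \ref{prop:bm}]
Use the construction of Section \ref{sec:lower} with $L=T^{1/(q+1)}$ and $\lambda$ uniform on $\{-1,1\}^d$. Let $f=a_p\phi^{-1/p}z$ in burst $z$, and $f=0$ in regime $\circ$. Then $|\Sigma_f|_*\lesssim L^{-\kappa}\to0$. By \eqref{nu0}, with probability bounded away from zero the run contains exactly one burst, which starts before time $T/4$ and has length in $[L,2L]$.

Suppose that there are $k\ge8$ batches of size $\ell$, and that $b_i$ steps of this burst fall in batch $i$. For large $T$, at most $2L/\ell+2\le k/2$ of the $b_i$ are non-zero. Hence $\sum_i(b_i-\bar b)^2\ge\frac12\sum_ib_i^2\ge L/2$. The batch means estimator equals
\[
\frac{a_p^2\phi^{-2/p}}{\ell(k-1)}\sum_i(b_i-\bar b)^2\,zz^\top .
\]
Since $L/T=\phi=T^{-\eta}$, its spectral norm is at least $\frac12a_p^2\,d\,T^{-\eta(1-2/p)}$.
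\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stop}]
Apply Theorem \ref{thm:upper} at $T=2^j$ with $x=36e^4$. The failure probability is at most $j^{-2}+8Bn^{-q}$, which is summable in $j$. The Borel--Cantelli lemma gives the almost sure rate, and therefore
\[
t\Vol(\mathcal C(t))^{2/d}=v_f\big(1+O((t^{-1}\log\log t)^\gamma)\big)\quad\text{almost surely}.
\]
It follows first that $T(\varepsilon)\sim v_f/\varepsilon^2$. Evaluating the display at $T(\varepsilon)$ and $T(\varepsilon)-1$ then gives the stated rate. Coverage follows from the functional central limit theorem and a random time change, as in \cite[Theorem 1]{GW}.

For part 2, $v_f$ is a fixed multiple of $\sigma_f^2$, and it is bounded over the class by some $A$. Let $T=\lceil2A/\varepsilon^2\rceil$. Then $\varepsilon^2(\tau\wedge T)$ is a function of the first $T$ states. On the event $|\varepsilon^2\tau/v_f-1|<a_2\varepsilon^{2\gamma}\le1$, it is within $Aa_2\varepsilon^{2\gamma}$ of $v_f$. For small $a_2$ the claim follows from part 2 of Theorem \ref{thm:minimax}, since the chains constructed there have $\sigma_f^2>0$.
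\end{proof}

\end{document}
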